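# Support Stability of Group Lasso with an Optimal Convex Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—At small noise, support recovery by the group Lasso is governed by an irrepresentability criterion. For signals with $s$ active blocks, this criterion can fail once the restricted isometry constant $\delta$ of the design exceeds $1/\sqrt s$. This paper shows that the obstruction comes almost entirely from the square loss. If $\delta$, taken at order $4s$, is below a small absolute constant, there is a design-dependent convex loss for which suitably tuned $\ell_1-\ell_2$ regularization returns the exact support whenever the oracle least-squares coefficients exceed the residual correlations by a factor of order $1+\delta^2\log^2 s$. The result is deterministic and covers all block sizes. When $\delta\log(2s)\to0$, the factor tends to one, as for an orthonormal design. In the worst case over designs, no loss improves this order, even with blocks of size one. The optimal loss comes from an existence argument. We also give an explicit loss, evaluated by convex optimization, for designs with a bounded sparse condition number. It reaches the optimal order of signal level for bounded noise and, when blocks have size one, for Gaussian noise of known variance.**

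## I. Group Lasso Regularization with a General Loss

Let $\mathcal B$ be a partition of $\{1,\dots,N\}$ into $n$ blocks of size at most $B$. We write $\|\cdot\|$ for the Euclidean norm, and

$$\|x\|_{1,2}\triangleq\sum_{b\in\mathcal B}\|x_b\|,\qquad \|x\|_{\infty,2}\triangleq\max_{b\in\mathcal B}\|x_b\|.$$

The observations are $y=\Phi x^0+w$, with a design $\Phi\in\mathbb R^{d\times N}$ and a noise $w$. The signal $x^0$ has a block support $I$ of size at most $s$, and its level is $T=\min_{b\in I}\|x^0_b\|$. For a loss $L:\mathbb R^d\to\mathbb R$, consider

$$(\mathcal P^L_\lambda(y))\qquad x^\star\in\underset{x}{\operatorname{argmin}}\ L(y-\Phi x)+\lambda\|x\|_{1,2}.$$

The loss may depend on $\Phi$, on $\lambda$ and on the bound $s$. It is fixed before $y$ is seen, and it does not depend on $x^0$ or $I$.

The choice $L=\frac12\|\cdot\|^2$ is the group Lasso [1]. Golbabaee and Peyré [2] prove that it recovers $I$ at small noise when $\Phi_I$ is injective and

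$$\mathbf{IC}(x^0)=\|\Phi_{I^c}^*\Phi_I^{+,*}\mathcal N(x^0_I)\|_{\infty,2}<1,\qquad \mathcal N(x_I)=(x_b/\|x_b\|)_{b\in I}.$$

This criterion is restrictive even for well-conditioned designs. Take blocks of size one, $|I|=s$, $j\notin I$, and

$$\Phi^*\Phi=\mathrm{Id}+\delta(ae_j^*+e_ja^*),\qquad a=\mathbf 1_I/\sqrt s.$$

All eigenvalues lie in $[1-\delta,1+\delta]$, yet a positive signal on $I$ has $\mathbf{IC}=\delta\sqrt s$. Our aim is to determine how much of this limitation belongs to the penalty, and how much can be removed by changing the loss.

## II. Support Stability

*a) Main Contribution:* We say that $\Phi$ satisfies $\mathrm{RIP}(k,\delta)$ if

$$(1-\delta)\|v\|^2\leqslant\|\Phi v\|^2\leqslant(1+\delta)\|v\|^2$$

for all $v$ with at most $k$ nonzero blocks. The oracle estimate $x^I$ equals $\Phi_I^+y$ on $I$ and zero elsewhere. Block soft thresholding is $\mathcal S_\tau(x)_b=(1-\tau/\|x_b\|)_+x_b$.

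*Theorem 1: There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\leqslant1/2$, $\rho\geqslant1$ and $\lambda>0$. Suppose that $\Phi$ satisfies $\mathrm{RIP}(4s,\delta)$ with*

$$\delta\Big(1+\frac{\log(2s)}{\sqrt\rho}\Big)\leqslant c\,\varepsilon^6.\tag{1}$$

*Then there is a strongly convex loss $L$ such that, for every $y$ and every set $I$ of at most $s$ blocks satisfying*

$$(C_1)\quad\|\Phi^*(y-\Phi x^I)\|_{\infty,2}\leqslant(1-\varepsilon)\lambda,\qquad (C_2)\quad\min_{b\in I}\|x^I_b\|\geqslant(1+\varepsilon)\rho\lambda,$$

*the problem $\mathcal P^L_\lambda(y)$ has a unique solution $x^\star$. Its support is $I$, and $\|x^\star-\mathcal S_{\rho\lambda}(x^I)\|_{\infty,2}\leqslant\varepsilon\rho\lambda/4$.*

One loss thus serves all sparse signals, with no condition on $\mathbf{IC}$. If $\delta$ is below a small absolute constant, one may take $\varepsilon=1/2$ and $\rho$ of order $1+\delta^2\log^2s$. If $\delta\log(2s)\to0$, one may take $\rho=1$ and $\varepsilon\to0$. Conditions $(C_1)$ and $(C_2)$ then tend to the exact conditions for support recovery with an orthonormal design.

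A matrix with independent centered Gaussian entries of variance $1/d$ has, with high probability, $\delta^2=O(s(B+\log(en/s))/d)$ [3]. The first regime therefore needs $d$ of order $s(B+\log(en/s))$. Reaching $\rho=1$ at fixed $\varepsilon$ costs an extra factor $\log^2(2s)$ in $d$.

*Corollary 1: Under the assumptions of Theorem 1, $x^\star$ has the support of $x^0$ in the following cases.*

1. *If $\varepsilon=1/2$ and $3\|w\|\leqslant\lambda\leqslant T/(2\rho)$. In this case $\|x^\star-x^0\|_{\infty,2}\leqslant2\rho\lambda$.*
2. *With probability at least $1-2e^{-t^2/2}$, if $w$ is white Gaussian noise of variance $\sigma^2$, $\lambda=\tau_n/(1-\varepsilon)$ and $T\geqslant(1+\varepsilon)\rho\lambda+\tau_s$. Here $t>0$ and $\tau_k=\sigma(\sqrt B+\sqrt{2\log k}+t)/\sqrt{1-\delta}$.*

For $B=1$, $n\to\infty$ and $\delta\log(2s)\to0$, the required level is $(1+o(1))\,\sigma(\sqrt{2\log n}+\sqrt{2\log s})$. This is the sharp minimax threshold for sparse signals and an orthonormal design [4].

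The next theorem shows that the factor $\delta^2\log^2s$ is necessary, even if the loss is allowed to be nonconvex.

*Theorem 2: Let $s\geqslant2$ and $0<\delta<1$. There are a design $\Phi$, with blocks of size one and $\mathrm{RIP}(k,\delta)$ for all $k$, and a set $I$ of size $s$ with the following property. Let $L$ be any real-valued loss and let $\lambda,R,T_0>0$. Suppose that, whenever*

$$\|\Phi^*(y-\Phi x^I)\|_\infty\leqslant R\quad\text{and}\quad\min_{b\in I}|x^I_b|\geqslant T_0,$$

*the problem $\mathcal P^L_\lambda(y)$ has a solution whose signs on $I$ are those of $x^I$. Then*

$$\frac{T_0}{R}\geqslant\Big(\frac{\delta\log s}{2\pi}\Big)^2-1.$$

A ratio $T_0/R\leqslant1$ does not determine the support even for $\Phi=\mathrm{Id}$. Hence, for small $\delta$, the best ratio that a loss can guarantee, in the worst case over designs, is of exact order $1+\delta^2\log^2s$.

We do not know whether the loss of Theorem 1 can be evaluated efficiently. Our last result gives an explicit loss, for narrower noise models but without a small isometry constant. Fix $0<\kappa\leqslant1$ and put $M=4/\kappa^2$. Define

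$$\mathcal W=\{w:\|\Phi^*w\|_{\infty,2}\leqslant\lambda/8\},\qquad \Theta=\{\theta=(u,a)\in\mathbb R^N\times[0,\lambda/4]^n:\|\theta\|^2\leqslant2s\lambda^2\},$$

$$V(r,\theta)=\inf_v\ \tfrac12\|r-\Phi v\|^2+\langle u,v\rangle+\sum_b(\lambda/4-a_b)\|v_b\|,\tag{2}$$

$$W(\theta)=\tfrac12\|\theta\|^2+\lambda\sum_b\max\big(\|u_b\|+a_b,\ 3\|u_b\|-6a_b\big).$$

For a reference noise $w'\in\mathcal W$, set

$$L(r)=\max_{\theta\in\Theta}\ V(r,\theta)-V(w',\theta)-MW(\theta).\tag{3}$$

The second term runs the same weighted group Lasso on the reference noise. Its role is to cancel the bias and the false detections of the first.

*Theorem 3: Suppose that $\kappa\|v\|\leqslant\|\Phi v\|\leqslant\|v\|$ for all $v$ with at most $m=\lceil2^{11}s/\kappa^2\rceil$ nonzero blocks. Then the loss (3) is finite and convex, and the maximization in (3) is strongly concave. Let $x^0$ have at most $s$ nonzero blocks and $T>20\lambda/\kappa^2$. In each case below, $x^\star$ is unique, has support $I$, and satisfies $\|x^\star-x^0\|_{\infty,2}\leqslant20\lambda/\kappa^2$.*

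1. *For any block sizes, if $w'=0$ and $8\|w\|\leqslant\lambda$.*
2. *With probability at least $1-6/n$, if $B=1$, $\lambda=16\sigma\sqrt{\log n}$, and $w,w'$ are independent white Gaussian noises of variance $\sigma^2$. A draw $w'\notin\mathcal W$ is replaced by $0$.*

For fixed $\kappa$, both signal levels have the optimal order. In the first case, a noise of norm $T$ can erase a block. In the second, the lower bound of [4] applies to $\Phi=\mathrm{Id}$.

*b) Previous and Related Works:* The criterion $\mathbf{IC}$ goes back to Fuchs [5]. It is essentially necessary for consistent selection with the square loss [6], [7]. Poon and Peyré [8] weaken the injectivity hypothesis of [2] and keep the criterion. Preconditioning [9] amounts to choosing a design-dependent quadratic loss, so the criterion must hold for the transformed design. Degraux et al. [10] derive the analogous criteria for the $\ell_1$ and $\ell_\infty$ losses.

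Under sparse eigenvalue assumptions alone, the Lasso can be followed by a thresholding step [11], with a guarantee that loses a factor $\sqrt s$ in the signal level. Concave penalties [12], [13] and multistage methods [14] avoid this factor, which has been a main argument in their favor. To our knowledge, no convex problem of the form $\mathcal P_\lambda^L(y)$ was known to do so, and the limits of this class had not been determined.

The proofs borrow several ideas.

- Certificates under restricted isometry originate in [15], and our sparsity estimates follow [16].
- Turning an extension problem into an inequality for Markov chains is an idea of Ball [17]. Our chains are not reversible, and we control their circulation by dyadic summation in the manner of Young [18].
- The logarithm in Theorem 2 is that of triangular truncation [19].
- Inner minimizations as in (2) appear in the lava estimator [20] and in Selesnick's nonconvex penalty [21].

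## III. Proof of Theorem 1

We prescribe approximate gradients of $L$ at all the residuals that should occur. We then correct them into subgradients of one convex function.

We may assume that $\delta>0$, $\lambda=1$ and $\Phi$ is onto. Indeed, a loss $L_1$ on $\operatorname{Im}\Phi$ for $\lambda=1$ yields the loss $\lambda^2L_1(\Pi r/\lambda)+\frac12\|r-\Pi r\|^2$, where $\Pi$ is the orthogonal projector onto $\operatorname{Im}\Phi$.

Below, $C$ denotes absolute constants that do not depend on $c$, and $c$ is taken small enough. Put $G=\Phi^*\Phi-\mathrm{Id}$. The norm

$$\|r\|_\Phi=\min\{\|v\|_{1,2}:\Phi v=r\}$$

has dual norm $\|\Phi^*\cdot\|_{\infty,2}$, and $\|r\|\leqslant2\|r\|_\Phi$.

### A. Approximate gradients

A *state* is a pair $\omega=(z,g)\in\mathbb R^N\times\mathbb R^d$ such that:

- the support $I$ of $z$ has at most $s$ blocks, and $1-\varepsilon/2\leqslant\|z_b\|\leqslant2$ on $I$;
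- the vector $\xi=\Phi^*g$ vanishes on $I$, and $\|\xi\|_{\infty,2}\leqslant\alpha\triangleq1-\varepsilon$.

Its residual is $r=\rho\Phi z+g$. For two states $\omega,\omega'$ we write $\Delta z=z'-z$, and likewise for other quantities. Put

$$D(\omega,\omega')=\rho\|\Delta z\|^2+\|\Delta g\|^2.$$

Active blocks have norm at least $1/2$, so

$$|I\triangle I'|\leqslant4\|\Delta z\|^2,\qquad\sum_{b\notin I}\|z'_b\|\leqslant2\|\Delta z\|^2.\tag{4}$$

*Lemma 1: One can attach to each state a vector $\gamma\in\mathbb R^d$ such that $e=Gz-\Phi^*\gamma$ vanishes on $I$, and*

$$\|e\|_{\infty,2}\leqslant10\delta,\qquad\|\gamma\|\leqslant C\delta\sqrt s,\qquad\|\Delta\gamma\|\leqslant C\delta\|\Delta z\|.$$

*Proof:* Let $v$ minimize

$$f_z(v)=\tfrac12\|\Phi v\|^2-\langle Gz,v\rangle+10\delta\|v_{I^c}\|_{1,2}$$

among vectors with at most $s$ nonzero blocks outside $I$. Let $A$ be the set of these blocks. Optimality along the ray through $v$ gives $\|\Phi v\|^2\leqslant\delta\|z\|\|v\|$, so $\|v\|\leqslant3\delta\sqrt s$.

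For $b\in A$ we have $\|(Gz-\Phi^*\Phi v)_b\|=10\delta$. Hence

$$10\delta\sqrt{|A|}\leqslant\delta\|z\|+(1+\delta)\|v\|\leqslant6\delta\sqrt s,$$

and $|A|<s$. The vector $v$ is therefore optimal under a change of any single block. The nonsmooth part of $f_z$ is separable, so $v$ is a global minimizer. With $\gamma=\Phi v$, this proves the claims on $e$ and $\|\gamma\|$.

Finally, $f_z(v')\geqslant f_z(v)+\frac12\|\Phi\Delta v\|^2$. Adding the symmetric inequality and using (4),

$$\|\Phi\Delta v\|^2\leqslant\langle G\Delta z,\Delta v\rangle+10\delta\sum_{b\in I\triangle I'}\|\Delta v_b\|\leqslant21\delta\|\Delta z\|\|\Delta v\|.$$

At most $4s$ blocks are involved, so the last claim follows. ∎

The approximate gradient at $\omega$ is $\bar p=\Phi z-\gamma+g$. By Lemma 1 and (4),

$$\Phi^*\bar p=z+\xi+e,\qquad\|\Phi^*\bar p\|_{\infty,2}\leqslant3,\qquad|\langle e,\Delta z\rangle|\leqslant20\delta\|\Delta z\|^2.\tag{5}$$

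*Lemma 2: Let $P(\omega)=\frac12\big(\rho\|z\|^2+\|g\|^2+(\rho-1)\alpha^2|I|\big)$. For any two states,*

$$\langle\bar p,\Delta r\rangle\leqslant\Delta P-\langle\gamma,\Delta g\rangle-\frac{\varepsilon^2}{32}D,\qquad\langle\Delta\bar p,\Delta r\rangle\geqslant\frac{\varepsilon^2}{32}D.\tag{6}$$

*Proof:* Expanding, $\Delta P-\langle\bar p,\Delta r\rangle-\langle\gamma,\Delta g\rangle$ equals

$$\tfrac\rho2\|\Delta z\|^2+\tfrac12\|\Delta g\|^2+\tfrac{\rho-1}2\alpha^2(|I'|-|I|)-\langle z,\xi'\rangle-\rho\langle\xi,z'\rangle-\rho\langle e,\Delta z\rangle.\tag{7}$$

Let $S=I\triangle I'$ and $\beta=\varepsilon^2/16$. We have $\|\Delta\xi_S\|^2\leqslant(1+\delta)\|\Delta g\|^2$ and $\|\Delta\xi_S\|\leqslant\|\Delta z\|$. Therefore

$$\|\Delta g\|^2\geqslant\beta\|\Delta g\|^2+\|\Delta\xi_S\|^2-(\beta+\delta)\|\Delta z\|^2.$$

Insert this in (7), set aside the terms containing $\beta$, $\delta$ or $e$, and collect the others by block. For $b\in S$, put $\zeta=\|\Delta z_b\|$ and $\chi=\|\Delta\xi_b\|\leqslant\alpha$.

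- A block of $I\cap I'$ contributes $\frac\rho2\|\Delta z_b\|^2$.
- A block of $I'\setminus I$ contributes at least
$$\tfrac12\big(\rho\zeta^2+\chi^2+(\rho-1)\alpha^2\big)-\rho\chi\zeta\geqslant\tfrac\rho2(\zeta-\chi)^2\geqslant\tfrac\rho2(\zeta-\alpha)^2.$$
- A block of $I\setminus I'$ contributes at least
$$\tfrac12(\zeta-\chi)^2+\tfrac{\rho-1}2(\zeta^2-\alpha^2)\geqslant\tfrac\rho2(\zeta-\alpha)^2.$$

Since $\zeta-\alpha\geqslant\varepsilon\zeta/2$, the quantity (7) is at least

$$\Big(\frac{\varepsilon^2}8-\frac\beta2-C\delta\Big)\rho\|\Delta z\|^2+\frac\beta2\|\Delta g\|^2\geqslant\frac{\varepsilon^2}{32}D.$$

This is the first inequality. For the second, exchange the two states, add, and use $|\langle\Delta\gamma,\Delta g\rangle|\leqslant C\delta D$. ∎

Without the term $\langle\gamma,\Delta g\rangle$, inequality (6) would say that $\bar p$ is a subgradient of a convex function with values $P$. We now bound the circulation of this term.

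### B. A circulation estimate

Consider a stationary continuous-time Markov chain $(\omega_t)$ on a finite set of states, with jump rates $Q(\omega,\omega')$. Its generator is $\mathcal Gf(\omega)=\sum_{\omega'}Q(\omega,\omega')\Delta f$.

*Lemma 3: Suppose that, at every state of the chain,*

$$\sum_{\omega'}Q(\omega,\omega')D(\omega,\omega')+\|\mathcal Gr(\omega)\|_\Phi=1.\tag{8}$$

*Then $|\mathbb E\langle\gamma,\mathcal Gg\rangle|\leqslant C\varepsilon^{-4}\delta\,\big(1+\log(2s)/\sqrt\rho\big)$.*

*Proof:* **Increments.** Let $\Delta$ denote the increment between times $0$ and $t$, and let $D_t=D(\omega_0,\omega_t)$. We first show that

$$\mathbb ED_t\leqslant C\varepsilon^{-4}t.\tag{9}$$

Consider the martingales $X=\Delta z-\int_0^t\mathcal Gz$ and $Y=\Delta g-\int_0^t\mathcal Gg$. Their second moments are the expected sums of their squared jumps. Each jump of $z$ has at most $2s$ blocks, so (8) gives

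$$\mathbb E\|X\|^2\leqslant t/\rho,\qquad\mathbb E\|\Phi X\|^2\leqslant2t/\rho,\qquad\mathbb E\|Y\|^2\leqslant t.$$

Moreover $\Delta r=A+\rho\Phi X+Y$, where $A=\int_0^t\mathcal Gr$ satisfies $\|A\|_\Phi\leqslant t$. By (5), (6) and Lemma 1,

$$\frac{\varepsilon^2}{32}D_t\leqslant\langle\Delta\bar p,\Delta r\rangle\leqslant6t+C\sqrt{D_t}\,\big(\|Y\|+\sqrt\rho\,\|\Phi X\|\big)+\rho\langle\Delta\xi,X\rangle.\tag{10}$$

To bound the last term, use $\|\Delta\xi_b\|\leqslant2$ and separate three kinds of blocks.

- A block that is active throughout $[0,t]$ has $\Delta\xi_b=0$.
- A block that is never active has $X_b=-\int_0^t(\mathcal Gz)_b$. By (4) and (8), $\sum_{b\notin I}\|(\mathcal Gz)_b\|\leqslant2/\rho$ at every state. These blocks contribute at most $4t$.
- The remaining blocks enter or leave the support. Their number $\nu$ satisfies $\mathbb E\nu\leqslant4t/\rho$, again by (4) and (8). They contribute at most $2\rho\sqrt\nu\,\|X\|$, whose expectation is at most $4t$.

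Taking expectations in (10) gives $\varepsilon^2\mathbb ED_t\leqslant Ct+C\sqrt{t\,\mathbb ED_t}$, which proves (9).

**Summation over scales.** Define

$$\varphi_g(t)=\frac1t\,\mathbb E\langle\gamma_0,g_t-g_0\rangle,\qquad\varphi_r(t)=\frac1t\,\mathbb E\langle\gamma_0,r_t-r_0\rangle.$$

The quantity to be bounded is $\varphi_g(0^+)$. Stationarity gives $\mathbb E\langle Gz_0,\Delta z\rangle=-\frac12\mathbb E\langle G\Delta z,\Delta z\rangle$. Since $\Phi^*\gamma=Gz-e$, it follows from (5) and (9) that

$$|\varphi_r(t)-\varphi_g(t)|\leqslant\frac{C\delta\rho}t\,\mathbb E\|\Delta z\|^2\leqslant C\varepsilon^{-4}\delta\qquad(t>0).\tag{11}$$

Stationarity also gives

$$\varphi_r(t)-\varphi_r(2t)=\frac1{2t}\,\mathbb E\langle\gamma_t-\gamma_0,\ r_{2t}-r_t\rangle,\tag{12}$$

and the same identity with $g$ in place of $r$.

For small times, condition on the past at time $t$ in (12). The increment $r_{2t}-r_t$ may then be replaced by $\int_t^{2t}\mathcal Gr$, whose Euclidean norm is at most $2t$. By Lemma 1 and (9),

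$$|\varphi_r(t)-\varphi_r(2t)|\leqslant C\varepsilon^{-2}\delta\sqrt t.$$

Summing over $t=2^{-j}$ and applying (11) at both ends yields

$$|\varphi_g(0^+)-\varphi_g(1)|\leqslant C\varepsilon^{-4}\delta.$$

For large times, use the identity for $g$. The Cauchy–Schwarz inequality, Lemma 1 and (9) give

$$|\varphi_g(t)-\varphi_g(2t)|\leqslant C\varepsilon^{-4}\delta/\sqrt\rho,\qquad|\varphi_g(t)|\leqslant C\varepsilon^{-2}\delta\sqrt{s/t}.$$

Apply the first bound at $t=1,2,\dots,2^{J-1}$, with $J=\lceil\log_2s\rceil$, and the second at $t=2^J$. ∎

### C. Construction of the loss

For each state, define the compact convex set

$$F(\omega)=\{p:\|\Phi^*(p-\bar p(\omega))\|_{\infty,2}\leqslant\varepsilon/8\}.$$

Put $\mu=\varepsilon^2/(128\rho)$. Since $\|\Delta r\|^2\leqslant4\rho D$, we have $\frac\mu2\|\Delta r\|^2\leqslant\frac{\varepsilon^2}{64}D$. We claim that one can choose $p(\omega)\in F(\omega)$ so that, along every finite cycle of states,

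$$\sum_i\Big(\langle p_i,r_{i+1}-r_i\rangle+\frac\mu2\|r_{i+1}-r_i\|^2\Big)\leqslant0.\tag{13}$$

By Tychonoff's theorem, it suffices to treat a finite set of states $\{\omega_i\}$. Call a probability distribution $\pi$ on the pairs $i\neq j$ *balanced* if its two marginals agree. Every nontrivial cycle defines such a distribution. Let

$$H(p,\pi)=\sum_{i,j}\pi_{ij}\Big(\langle p_i,r_j-r_i\rangle+\frac\mu2\|r_j-r_i\|^2\Big).$$

This function is affine in each argument. By the minimax theorem, it is enough to prove that $\min_pH(p,\pi)\leqslant0$ for every balanced $\pi$.

On the states charged by $\pi$, set

$$c_i=\sum_j\pi_{ij}D(\omega_i,\omega_j)+\Big\|\sum_j\pi_{ij}(r_j-r_i)\Big\|_\Phi>0,\qquad Z=\sum_ic_i.$$

The rates $Q_{ij}=\pi_{ij}/c_i$ satisfy (8), and they have the stationary law $(c_i/Z)_i$. Minimizing over each $F(\omega_i)$ gives

$$\frac1Z\min_pH(p,\pi)=\mathbb E\Big[\langle\bar p,\mathcal Gr\rangle-\frac\varepsilon8\|\mathcal Gr\|_\Phi+\frac\mu2\sum_{\omega'}Q(\omega,\omega')\|\Delta r\|^2\Big].$$

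Use (6), (8) and $\mathbb E\,\mathcal GP=0$. The right side is at most

$$-\frac{\varepsilon^2}{64}+|\mathbb E\langle\gamma,\mathcal Gg\rangle|,$$

which is nonpositive by Lemma 3 and (1). This proves the claim.

Inequality (13) says that the pairs $(r,p-\mu r)$ are cyclically monotone. By Rockafellar's theorem [22, Thm. 24.8], a cyclically monotone set lies in the graph of the subdifferential of a proper convex function $f$. The function constructed there is a supremum of affine functions having the given slopes. Our slopes are bounded, so $f$ is finite everywhere.

Set $L=f+\frac\mu2\|\cdot\|^2$. By (5), every state admits a vector

$$p\in\partial L(r)\quad\text{with}\quad\|\Phi^*p-z-\xi\|_{\infty,2}\leqslant\varepsilon/4.\tag{14}$$

### D. Identification of the solution

Let $y$ and $I$ satisfy $(C_1)$ and $(C_2)$, and put $g=y-\Phi x^I$. For $h$ supported in $I$ with $\|h\|_{\infty,2}\leqslant\varepsilon/4$, define

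$$z(h)=\mathcal N(x^I+\rho h)-h\quad\text{on }I,$$

and $z(h)=0$ elsewhere. Then $(z(h),g)$ is a state that depends continuously on $h$.

Map $h$ to the set of all vectors $\Phi_I^*p-z(h)$, where $p$ satisfies (14) at this state. The map has a closed graph, and its values are nonempty convex subsets of its compact convex domain. Kakutani's theorem gives a fixed point $h$, with a corresponding $p$. Put

$$x^\star=x^I-\rho z(h)=\mathcal S_\rho(x^I+\rho h).$$

By $(C_2)$, the support of $x^\star$ is $I$. Furthermore,

$$p\in\partial L(y-\Phi x^\star),\qquad\Phi_I^*p=\mathcal N(x_I^\star),\qquad\|\Phi_{I^c}^*p\|_{\infty,2}\leqslant1-3\varepsilon/4.$$

Thus $x^\star$ is a solution, and every solution vanishes outside $I$. Strong convexity of $L$ and injectivity of $\Phi_I$ give uniqueness. The error bound holds because $\mathcal S_\rho$ is nonexpansive on each block. ∎

*Proof of Corollary 1:* We have $x^I-x^0=\Phi_I^+w$ on $I$, and $y-\Phi x^I=(\mathrm{Id}-\Phi_I\Phi_I^+)w$. Each block of $x^I-x^0$ and of $\Phi^*(y-\Phi x^I)$ is therefore the image of $w$ under an operator of norm at most $(1-\delta)^{-1/2}\leqslant5/4$. This gives $(C_1)$, $(C_2)$ and the error bound in the first case. The second case follows from Gaussian concentration and union bounds over $n$ and $s$ blocks. ∎

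## IV. Proof of Theorem 2

**The design.** Let $S$ be the $s\times s$ matrix with $S_{ik}=1$ for $i\leqslant k$ and $S_{ik}=-1$ otherwise. It is skew-circulant, hence normal, with eigenvalues $2/(1-\zeta)$ for $\zeta^s=-1$. Its orthogonal polar factor $U$ satisfies

$$\langle S,U\rangle=\sum_{l=0}^{s-1}\frac1{\sin\frac{\pi(2l+1)}{2s}}\geqslant\frac s\pi\log s.\tag{15}$$

For an integer $K\geqslant1$, let $\bar U=U\otimes\mathbf 1_K^*/\sqrt K$, which has operator norm one. Choose $\Phi$ with

$$\Phi^*\Phi=\begin{pmatrix}\mathrm{Id}_s&\delta\bar U\\ \delta\bar U^*&\mathrm{Id}_{sK}\end{pmatrix},$$

and let $I$ consist of the first $s$ coordinates. For $x\in\mathbb R^s$ and $t\in[-R,R]^s$, put

$$a(x,t)=(x-\delta\sqrt K\,Ut,\ t\otimes\mathbf 1_K).$$

The data $y=\Phi a(x,t)$ have oracle coefficients $x$. Their residual correlations outside $I$ are $(1-\delta^2)\,t\otimes\mathbf 1_K$, so they are bounded by $R$.

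**The value function.** Divide the objective by $\lambda$, and define

$$f(a)=\inf_h\ L(\Phi h)/\lambda+\|a-h\|_1.$$

This function is finite wherever a solution exists. It is therefore finite everywhere and 1-Lipschitz for $\ell_1$.

Fix signs $\eta\in\{\pm1\}^s$ and suppose that $\eta_bx_b\geqslant T_0$ for all $b$. By hypothesis, some solution has signs $\eta$ on $I$. Moving both $a$ and this solution by a small step $-\tau\eta_be_b$ leaves the loss unchanged and lowers the penalty by $\tau$. With the Lipschitz bound, this shows that the one-sided derivative of $f$ in that direction is $-1$. Hence, on this orthant,

$$f(a(x,t))=\langle\eta,x\rangle+\psi_\eta(t)$$

for some function $\psi_\eta$.

If $\eta$ and $\eta'$ differ in one coordinate, comparing $x=T_0\eta$ with $x=T_0\eta'$ gives

$$|\psi_\eta(t)-\psi_{\eta'}(t)|\leqslant2T_0.\tag{16}$$

Next, change $t$ to $t'$ while keeping $a_I$ fixed, with $x$ far inside the orthant. This gives

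$$\big|\delta\sqrt K\langle\eta,U(t'-t)\rangle+\psi_\eta(t')-\psi_\eta(t)\big|\leqslant K\|t'-t\|_1.\tag{17}$$

**A closed loop.** Start from $\eta=-\mathbf 1$ and $t=-R\mathbf 1$. For $k=1,\dots,s$, flip the sign of $\eta_k$ and then that of $t_k$. Repeat this pass once, which returns to the starting point.

In either pass, step $k$ has $\langle\eta,U(t'-t)\rangle=2R\sum_iS_{ik}U_{ik}$. The increments of $\psi$ sum to zero around the loop, so (16) and (17) give

$$4\delta\sqrt K\,R\,\langle S,U\rangle\leqslant4sT_0+4sKR.$$

With $\Lambda=\delta\log s/\pi$, inequality (15) yields $T_0/R\geqslant\Lambda\sqrt K-K$. The choice $K=\lceil\Lambda^2/4\rceil$ depends only on $s$ and $\delta$, and it gives $T_0/R\geqslant\Lambda^2/4-1$. ∎

## V. Proof of Theorem 3

Write $\Gamma(v)=(v,(-\|v_b\|)_b)$. The objective in (2) depends on $\theta$ only through $\langle\theta,\Gamma(v)\rangle$, and $\Gamma$ is $\sqrt2$-Lipschitz.

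*Lemma 4: For $w\in\mathcal W$ and $\theta\in\Theta$, the infimum $V(w,\theta)$ is attained at a vector $v(w,\theta)$ with at most $m/2$ nonzero blocks. This vector is continuous in $\theta$ and $1/\kappa$-Lipschitz in $w$. For $\tilde\theta\in\Theta$,*

$$-\frac{\|\tilde\theta-\theta\|^2}{\kappa^2}\leqslant V(w,\tilde\theta)-V(w,\theta)-\langle\Gamma(v(w,\theta)),\tilde\theta-\theta\rangle\leqslant0.\tag{18}$$

*Proof:* Let $v$ minimize the objective among vectors with at most $m$ nonzero blocks, and let $A$ be its support. Optimality along the ray through $v$ gives

$$\|\Phi v\|^2\leqslant\sum_b(\|u_b\|+a_b)\|v_b\|\leqslant2\lambda\sqrt s\,\|v\|,$$

so $\|\Phi v\|\leqslant2\lambda\sqrt s/\kappa$. For $b\in A$, stationarity implies

$$\lambda/8\leqslant\|\Phi_b^*\Phi v\|+\|u_b\|+a_b.$$

Thus $\lambda\sqrt{|A|}/8\leqslant4\lambda\sqrt s/\kappa$, and $|A|\leqslant m/2$. As in Lemma 1, $v$ is a global minimizer.

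At any $\tilde v$, the objective exceeds its minimum by at least $\frac12\|\Phi(\tilde v-v)\|^2$. Applying this to two such problems and adding,

$$\|\Phi(\tilde v-v)\|^2\leqslant\langle\tilde w-w,\Phi(\tilde v-v)\rangle+\sqrt2\,\|\tilde\theta-\theta\|\|\tilde v-v\|.$$

This proves the regularity claims. For $\tilde w=w$, the same growth bound shows that the middle term of (18) is at least

$$\tfrac{\kappa^2}2\|\tilde v-v\|^2-\sqrt2\,\|\tilde\theta-\theta\|\|\tilde v-v\|\geqslant-\|\tilde\theta-\theta\|^2/\kappa^2.$$

The upper bound follows by using $v$ as a competitor at $\tilde\theta$. ∎

**Convexity.** If $\|\Phi_b^*p-u_b\|\leqslant\lambda/4-a_b$ for all $b$, then

$$V(r,\theta)\geqslant\langle r,p\rangle-\tfrac12\|p\|^2\qquad\text{for all }r.\tag{19}$$

The vector $p=w'-\Phi v(w',\theta)$ qualifies, so $V$ is finite. It is convex in $r$, and concave and upper semicontinuous in $\theta$. By (18), $V(w',\cdot)+MW$ is continuous and strongly convex. The first assertions of the theorem follow.

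**A sufficient condition.** Let $w\in\mathcal W$. For $u$ supported in $I$ with $\|u\|_{\infty,2}\leqslant\lambda$, put

$$\theta=(u,\tfrac\lambda4\mathbf 1_I)\in\Theta,\qquad\zeta(u)=v(w,\theta)-v(w',\theta).$$

Suppose that, for some such $u$, the vector $\zeta=\zeta(u)$ satisfies

$$\|\zeta\|_{\infty,2}\leqslant M\lambda,\qquad u_I=\lambda\mathcal N(x^0_I+\zeta_I).\tag{20}$$

Define $x^\star_I=x^0_I+\zeta_I-4Mu_I$ and $x^\star_{I^c}=0$. Since $T>5M\lambda$, each $x^\star_b$ with $b\in I$ is a positive multiple of $u_b$. Also $\|x^\star-x^0\|_{\infty,2}\leqslant5M\lambda$. We show that $x^\star$ is the unique solution.

Let $r=y-\Phi x^\star$. The weights in (2) vanish on $I$, so $\bar v=v(w,\theta)+x^0-x^\star$ attains $V(r,\theta)$. Write

$$\Gamma(\bar v)-\Gamma(v(w',\theta))=(h,k).$$

Then $h=4Mu$ on $I$, $h=\zeta$ outside $I$, and $|k_b|\leqslant\|h_b\|$ for all $b$. We check the optimality conditions of the concave problem (3) at $\theta$.

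- For $b\notin I$, the block term of $MW$ is at least $M\lambda(\|\tilde u_b\|+\tilde a_b)$. This dominates $\langle h_b,\tilde u_b\rangle+k_b\tilde a_b$.
- For $b\in I$, the block term of $MW$ is differentiable at $\theta_b$, with gradient $(4Mu_b,-\frac{23}4M\lambda)$. We have $h_b=4Mu_b$ and $k_b\geqslant-4M\lambda$, and $a_b$ is at its upper bound.

Thus $\theta$ attains $L(r)$. The vector $p=w-\Phi v(w,\theta)$ gives equality in (19) at $r$, so $p\in\partial L(r)$. Since $\Phi_I^*p=u_I$ and $\|\Phi_{I^c}^*p\|_{\infty,2}\leqslant\lambda/4$, the vector $x^\star$ is a solution.

Any other solution $x$ gives equality in these bounds. It therefore vanishes outside $I$, and $\theta$ also attains $L(y-\Phi x)$. When only $u_I$ varies, the objectives of (3) at the two residuals differ by $\langle u_I,x_I^\star-x_I\rangle$. Both are differentiable at $\theta$ by (18), and the constraint on $\|\theta\|$ is inactive. Both gradients vanish, so $x=x^\star$.

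**The two noise models.** In the first case, $w\in\mathcal W$ and $\|\zeta(u)\|\leqslant\|w\|/\kappa\leqslant M\lambda$ for every $u$. Brouwer's theorem, applied to $u_I\mapsto\lambda\mathcal N(x^0_I+\zeta(u)_I)$, gives (20).

In the second case, take the deterministic vector $u=\lambda\operatorname{sign}(x^0)$. Both noises belong to $\mathcal W$ with probability at least $1-4/n$. Extend $v(\cdot,\theta)$ to $\mathbb R^d$ by composing it with the projection onto $\mathcal W$. Each $\zeta_b$ is then a $\sqrt2/\kappa$-Lipschitz function of $(w,w')$, and it is centered by symmetry. Gaussian concentration gives

$$\mathbb P(\|\zeta\|_\infty>M\lambda)\leqslant2n\exp\Big(-\frac{\kappa^2M^2\lambda^2}{4\sigma^2}\Big)\leqslant\frac2n.$$

Outside these events, adding $\zeta$ does not change the signs of $x^0$ on $I$, so (20) holds. ∎
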